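# A Short Proof of the Pickenhain–Lykina Sufficiency Theorem for Infinite Horizon Optimal Control

Claude

*Autonomous unpublished manuscript*

**Summary.** Pickenhain and Lykina proved that an extremal of an infinite horizon control problem is a strong local minimizer if the maximized Hamiltonian has a negative definite Hessian in the state, a Legendre condition holds, and the data satisfy certain growth assumptions. Here "local" refers to a tube whose radius may be any positive function of time. We prove this theorem with the second derivative test and one integration. The radius of the tube absorbs the boundary term at infinity, so the growth assumptions are not needed. The Legendre condition is not needed either. Under the growth assumptions and for a finite Sobolev exponent, the same inequality also gives the whole tube of the original proof. Two examples show the limits of the conclusion.

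## 1 Introduction

On an infinite horizon, a sufficiency proof usually has three parts. One establishes a pointwise inequality for the Hamiltonian, integrates it up to a time $T$, and shows that the boundary term is harmless as $T\to\infty$.

The first two parts are classical. They go back to Arrow and Kurz [1], Leitmann and Stalford [5], and Seierstad and Sydsæter [8]. The third is specific to the infinite horizon. Cartigny and Michel [3] derive it from transversality conditions under additional assumptions. Tauchnitz [9, Sect. 5] combines concavity with transversality conditions to obtain optimality in a tube of constant radius. Belyakov [2] lets the adjoint depend on $T$ and replaces the boundary term by a limit condition on an integral.

Pickenhain and Lykina [7, Theorem 3] use Klötzler's duality [4] in weighted Sobolev spaces. Their proof rests on a decay lemma for the dual variable, a weak duality theorem, its localization, and a weighted Sobolev estimate for the adjoint. The shortest existing route known to us replaces the duality by the classical Arrow argument. It still has to estimate the adjoint and deduce transversality.

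We remove the third part. The definition of local optimality in [7] allows the tube to be chosen after the adjoint is known, and one explicit choice bounds the boundary term by $e^{-T}$. The other ingredients are not new. The function $L$ below and its integration are those of Leitmann and Stalford [5]. The comparison of gradients at a point of contact is the elementary envelope argument, see e.g. Milgrom and Segal [6]. Both are carried out in full, and no result of [7] is used.

Section 2 states the problem, and Section 3 recalls the optimality criterion and the theorem of [7]. The whole proof is in Section 4.1. Sections 4.2 and 4.3 are supplements on the size of the tube.

## 2 Problem Formulation

Let $\Omega=[0,\infty)$, and let $\nu:\Omega\to(0,\infty)$ be continuous and integrable. Let $U\subset\mathbb R^r$ be nonempty and compact, and let $f$ be continuously differentiable. Problem $(P_\infty)$ is to minimize

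$$J(x,u)=\lim_{T\to\infty}J_T(x,u),\qquad J_T(x,u)=\int_0^T f(t,x(t),u(t))\,\nu(t)\,dt, \tag{1}$$

over $(x,u)\in W^{1,n}_{p,\nu}\times L^r_{p,\nu}$ subject to

$$\dot x(t)=g(t,x(t),u(t))\ \text{ a.e.},\qquad u(t)\in U\ \text{ a.e.},\qquad x(0)=x_0. \tag{2}$$

For a weight $\mu$ and finite $p$, the space $L_{p,\mu}$ consists of the measurable $z$ with $\int_\Omega|z|^p\mu\,dt<\infty$. For $p=\infty$ one requires $|z|\mu$ to be essentially bounded. The space $W^{1,n}_{p,\nu}$ consists of the locally absolutely continuous $x:\Omega\to\mathbb R^n$ with $x,\dot x\in L_{p,\nu}$. We take $2\le p\le\infty$ and write $q$ for the conjugate exponent.

A pair in these spaces is *admissible* if it satisfies (2) and the limit in (1) exists, possibly as $\pm\infty$. This covers both the Lebesgue and the improper integral considered in [7]. Each $J_T$ is finite, because its integrand is essentially bounded on $[0,T]$.

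The Pontrjagin function and the Hamiltonian are

$$H(t,\xi,v,\eta)=-f(t,\xi,v)+\frac{\eta^Tg(t,\xi,v)}{\nu(t)},\qquad \mathcal H(t,\xi,\eta)=\sup_{v\in U}H(t,\xi,v,\eta).$$

## 3 The Local Optimality Criterion

**Definition 1** ([7, Definition 2]). *An admissible pair $(x^*,u^*)$ is a strong local minimizer in the sense of criterion L1 if, for some $\delta:(0,\infty)\to(0,\infty)$, every admissible pair $(x,u)$ with*

$$|x(t)-x^*(t)|\,\nu(t)<\delta(t)\quad\text{for all }t>0 \tag{3}$$

*satisfies $J(x,u)\ge J(x^*,u^*)$.*

Fix an admissible pair $(x^*,u^*)$. Let $A(t)$ be the Jacobian $\partial_\xi g$ and $b(t)$ the gradient $\partial_\xi f$, both at $(t,x^*(t),u^*(t))$. For a locally absolutely continuous $y:\Omega\to\mathbb R^n$, consider the following conditions, each for almost all $t$:

$$\dot y(t)=-A(t)^Ty(t)+\nu(t)b(t), \tag{4}$$

$$\mathcal H(t,x^*(t),y(t))=H(t,x^*(t),u^*(t),y(t)), \tag{5}$$

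$$\partial^2_{\xi\xi}\mathcal H(t,x^*(t),y(t))\ \text{ is negative definite}. \tag{6}$$

These conditions include the existence of the derivatives that occur in them. In particular, (6) says that $\mathcal H(t,\cdot,y(t))$ is twice differentiable at $x^*(t)$.

Theorem 3 of [7] asserts that $(x^*,u^*)$ is a strong local minimizer in the sense of L1 if (4)–(6) hold together with the Legendre condition

$$\partial^2_{vv}H(t,x^*(t),u^*(t),y(t))<0\quad\text{a.e.} \tag{7}$$

and the growth assumptions

$$|A(t)|\le C\big(\|x^*\|_{L_{p,\nu}}+\|u^*\|_{L_{p,\nu}}\big),\qquad b\in L_{q,\nu},\qquad \omega(\cdot,0),\ \Phi\in L_{q,\nu^{1-q}}. \tag{8}$$

Here $\omega(t,s)$ is the transition matrix of the homogeneous part of (4), and $\Phi(t)=\int_0^t\omega(t,s)b(s)\nu(s)\,ds$.

## 4 Sufficiency Conditions for Local Optimality

### 4.1 The Main Result

Put

$$L(t,\xi,v)=\nu(t)H(t,\xi,v,y(t))+\dot y(t)^T\xi,\qquad \mathcal L(t,\xi)=\nu(t)\mathcal H(t,\xi,y(t))+\dot y(t)^T\xi .$$

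The following theorem omits (7) and (8), so it contains [7, Theorem 3].

**Theorem 1.** *Let $(x^*,u^*)$ be admissible and let $y$ satisfy (4)–(6). Then there is a function $R:(0,\infty)\to(0,\infty]$ such that, for almost all $t$,*

$$\mathcal L(t,\xi)\le\mathcal L(t,x^*(t))\quad\text{whenever }|\xi-x^*(t)|<R(t). \tag{9}$$

*For every such $R$, the pair $(x^*,u^*)$ is a strong local minimizer in the sense of L1, with*

$$\delta(t)=\nu(t)\min\Big\{R(t),\ \frac{e^{-t}}{1+|y(t)|}\Big\}. \tag{10}$$

*Proof.* Fix a time $t$ at which (4)–(6) hold and $u^*(t)\in U$. The function $\mathcal L(t,\cdot)-L(t,\cdot,u^*(t))$ is nonnegative, and it vanishes at $x^*(t)$ by (5). Its gradient there is therefore zero, and (4) gives

$$\partial_\xi\mathcal L(t,x^*(t))=\partial_\xi L(t,x^*(t),u^*(t))=-\nu b+A^Ty+\dot y=0.$$

By (6) and the second derivative test, $x^*(t)$ is a local maximizer of $\mathcal L(t,\cdot)$. This provides $R(t)$. On the remaining null set put $R(t)=1$.

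Let $(x,u)$ be admissible with $|x(t)-x^*(t)|<R(t)$ for all $t>0$. By (9) and (5),

$$L(t,x,u)\le\mathcal L(t,x)\le\mathcal L(t,x^*)=L(t,x^*,u^*)\quad\text{a.e.}$$

Along every admissible pair, the state equation gives $L(t,x,u)=\frac{d}{dt}(y^Tx)-\nu f(t,x,u)$. Integrating the two outer terms over $[0,T]$ and using $x(0)=x^*(0)$, we obtain

$$J_T(x,u)-J_T(x^*,u^*)\ \ge\ y(T)^T\big(x(T)-x^*(T)\big). \tag{11}$$

If $x$ satisfies (3) with the function (10), then (11) applies and its right side is at least $-e^{-T}$. Letting $T\to\infty$ gives $J(x,u)\ge J(x^*,u^*)$. □

*Remark.* Only the two outer terms are integrated, so no measurability of $R$ or $\mathcal L$ is required.

### 4.2 The Size of the Tube

The proof in [7] works in a tube on which $x^*(t)$ maximizes the defect of the Hamilton–Jacobi equation. That defect equals $\big(\mathcal L(t,\xi)-\mathcal L(t,x^*(t))\big)/\nu(t)$, so these are exactly the tubes described by (9). Under the growth assumptions, inequality (11) recovers them in full. We take $p$ finite, as do the estimates in [7].

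**Corollary 1.** *In Theorem 1, let $p<\infty$ and $y\in L_{q,\nu^{1-q}}$. The latter holds under (8). Then $J(x,u)\ge J(x^*,u^*)$ for every admissible pair with $|x(t)-x^*(t)|<R(t)$ for all $t>0$.*

*Proof.* Under (8), variation of constants gives $y=\omega(\cdot,0)y(0)+\Phi\in L_{q,\nu^{1-q}}$. For any $y$ in this space, Hölder's inequality yields

$$\int_0^\infty|y^T(x-x^*)|\,dt\le\|y\|_{L_{q,\nu^{1-q}}}\,\|x-x^*\|_{L_{p,\nu}}<\infty .$$

Hence the right side of (11) tends to zero along some sequence $T_k\to\infty$. Pass to the limit along this sequence. □

The next corollary applies, for instance, if $\partial^2_{\xi\xi}\mathcal H$ is continuous and (6) holds at every $t\in\Omega$.

**Corollary 2.** *In Theorem 1, suppose that $\partial^2_{\xi\xi}\mathcal H(t,\xi,y(t))$ exists and is negative definite on a relatively open set $G\subset\Omega\times\mathbb R^n$ containing the graph of $x^*$. Then $R$ and $\delta$ can be taken continuous and positive on $\Omega$.*

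*Proof.* Let $R(t)$ be the smaller of $1$ and the distance from $(t,x^*(t))$ to $(\Omega\times\mathbb R^n)\setminus G$. This function is continuous and positive, and so is (10). For almost all $t$, the function $\mathcal L(t,\cdot)$ is concave on the ball of radius $R(t)$ about $x^*(t)$ and has zero gradient at the center. Thus (9) holds. □

*Remark.* Definition 1 imposes no regularity on $\delta$. As a result, the bare existence of some $\delta$, which is all that the statement of [7, Theorem 3] asks for, follows from (5) alone.

To see this, enumerate the positive rationals as $t_1,t_2,\dots$, and put $\delta(t_k)=\nu(t_k)/k$ and $\delta=1$ elsewhere. Every $t>0$ is a limit of points $t_k$ with $k\to\infty$, so (3) and continuity force $x=x^*$. Then $g(t,x^*,u)=g(t,x^*,u^*)$ a.e., and (5) gives $f(t,x^*,u)\ge f(t,x^*,u^*)$ a.e.

This argument is complete, but it compares $x^*$ with no other trajectory. For that reason Theorem 1 specifies its tube, and its proof does not use this device.

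### 4.3 Two Examples

In both examples $n=r=1$, $p=q=2$, $\nu(t)=e^{-t}$ and $x_0=1$.

**Example 1.** *Without a growth assumption, the second entry of the minimum in (10) cannot be omitted.* Let $f=(\xi^2+v^2)/2$, $g=v$ and $U=[-1,1]$. Take

$$x^*(t)=1+t,\qquad u^*(t)=1,\qquad y(t)=3-(2+t)e^{-t}.$$

Then $\dot y=\nu x^*$ and $y/\nu=3e^t-2-t\ge1$, which give (4) and (5). Since $\partial^2_{\xi\xi}\mathcal H\equiv-1$, condition (6) holds, and (9) holds with $R=\infty$. Yet the admissible pair $x\equiv1$, $u\equiv0$ has smaller cost.

**Example 2.** *The hypotheses (4)–(8) of [7] do not guarantee a continuous $\delta$.* Let $U=[-2,2]$ and

$$g=\xi-1+v,\qquad f=(t-1)^6\big((\xi-1)^2+v^2\big)-(\xi-1)^4 .$$

Take $x^*\equiv1$, $u^*\equiv0$ and $y\equiv0$. Then $H=-f$ along $y$, and (4) and (5) hold. The second derivatives in (6) and (7) both equal $-2(t-1)^6$, which is negative for $t\neq1$. Condition (8) holds because $A=1$, $\|x^*\|_{L_{2,\nu}}=1$, $b=\Phi=0$ and $\omega(t,0)=e^{-t}$.

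For $0<\varepsilon<1$ put $z(t)=\max\{\varepsilon-|t-1|,0\}$. The pair $x=1+z$, $u=\dot z-z$ is admissible and satisfies $z^2+u^2\le5$. For small $\varepsilon$,

$$J(x,u)\le10\,\varepsilon^7-\tfrac25e^{-2}\varepsilon^5<0=J(x^*,u^*).$$

If $\delta$ has a positive lower bound near $t=1$, this pair satisfies (3) for small $\varepsilon$. Hence no such $\delta$ works, and Corollary 2 does require an additional hypothesis.
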